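# The Number of Order Parameters in the Scaling Limit of Online Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lu described the high-dimensional limit of regularized online independent component analysis by a nonlinear PDE. Without regularization, one ODE gives the learning curve. We determine how far the PDE can be reduced to finitely many order parameters, for feature vectors with bounded entries. The parameters may be arbitrary continuous functions of the past, but must serve for a whole class of step-size schedules.

If the initial overlap is nonzero and the derivative of the regularizer grows at most linearly, an exact reduction valid for all schedules exists if and only if the regularizer is a polynomial of degree at most two. For the $\ell_1$ penalty, we consider any constant-step run whose overlap eventually stays bounded away from zero with a correctly signed nonlinearity. Under arbitrarily small variations of its step size, $m$ order parameters must make an error of at least $e^{-C\sqrt m}$ on a fixed time interval. For features with finitely many values, Gaussian initialization and step sizes in a compact range, we construct $m$ ODEs with error at most $Ce^{-\sqrt m/C}$ on any fixed interval. When both results apply, accuracy $\varepsilon$ takes $\Theta(\log^2(1/\varepsilon))$ order parameters.

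## 1 Introduction

Many online learning algorithms become simple in high dimensions. A few scalars, called order parameters, obey a closed system of ODEs and determine the learning curve [4, 6]. The same equations hold for every step-size schedule, so they can be used to optimize the schedule [5]. For online independent component analysis (ICA) with a coordinate-wise regularizer, Wang and Lu [1] obtained instead a PDE for the joint law of a coordinate of the feature and its estimate. They argued, without proof, that non-quadratic regularizers put the problem beyond the reach of finitely many scalars. Non-Gaussianity of the limiting law does not establish this. The law could move on a finite-dimensional manifold, or the learning curve could depend on only a few of its properties.

We prove that no such reduction exists, for any non-quadratic regularizer whose derivative grows at most linearly, when the initial overlap is nonzero and all schedules are allowed (Theorem 1). We then study approximate reductions for the $\ell_1$ penalty. Near any successful constant-step run, accuracy $\varepsilon$ requires $\Omega(\log^2(1/\varepsilon))$ order parameters (Theorem 2). For finitely-valued features, Gaussian initialization and a compact range of step sizes, $O(\log^2(1/\varepsilon))$ ODEs suffice on any fixed time interval, and they recover the whole density (Theorem 3).

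PDE limits of this type were introduced for sparse PCA in [2] and put on a rigorous footing for Lipschitz nonlinearities in [3]. Later work treats several independent components [10], anisotropic data [8] and diagonal linear networks [9]. Ben Arous, Gheissari and Jagannath [7] prove a general limit theorem under the assumption that a finite family of summary statistics closes. These works construct descriptions of the dynamics. To our knowledge, no lower bound on the dimension of every possible description was known for these limits, and no polylogarithmic upper bound was known for the $\ell_1$ equation.

The ideas behind our proofs come from systems theory and approximation theory. Nonexistence of finite-dimensional descriptions has a precedent in nonlinear filtering [11]. For linear systems, the quality of reduced models is governed by the Hankel operator, which maps past inputs to future outputs [12], and root-exponential upper bounds are known for linear parabolic problems [17]. We handle nonlinear parameters with the Borsuk–Ulam theorem, as in DeVore, Howard and Micchelli [13]. Geometrically spaced nodes and the rate $e^{-C\sqrt m}$ go back to Newman [14]. Our upper bound combines the graded meshes of Gui and Babuška [15] with complex dilation [16]. The main new work is to compute the response of the nonlinear ICA dynamics to the step size and to show that its infinite-rank part cannot cancel.

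Section 2 gives the model and defines order parameters. Section 3 states the results, and Section 4 explains the mechanism behind them. The proofs are in the appendix.

**Notations and Conventions:** Constants $C$ and constants implied by $O(\cdot)$ may change from line to line. They depend on the fixed data of the problem and never on $m$. A prime denotes the space derivative of a density, or the time derivative of a function of time alone.

## 2 Data model and order parameters

The samples in [1] are $\boldsymbol y_k=c_k\boldsymbol\xi/\sqrt n+\boldsymbol a_k\in\mathbb R^n$. Here $\|\boldsymbol\xi\|^2=n$, the source $c_k$ is non-Gaussian with mean zero and variance one, and $\boldsymbol a_k\sim\mathcal N(0,\boldsymbol I-\boldsymbol\xi\boldsymbol\xi^T/n)$. The algorithm computes

$$
\boldsymbol x_k+\tfrac{\tau_k}{\sqrt n}f\big(\tfrac1{\sqrt n}\boldsymbol y_k^T\boldsymbol x_k\big)\boldsymbol y_k-\tfrac{\tau_k}{n}\phi(\boldsymbol x_k)
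$$

and rescales it to norm $\sqrt n$ to obtain $\boldsymbol x_{k+1}$. The function $\phi$ is the derivative of the regularizer.

Let $\varsigma_Q$ be the sum of $Qc_1$ and an independent $\mathcal N(0,1-Q^2)$ variable, and put

$$
g(Q)=\mathbb E[c_1f(\varsigma_Q)]-Q\,\mathbb E f'(\varsigma_Q),\qquad \lambda(Q)=\mathbb Ef^2(\varsigma_Q).
$$

The functions $G$ and $\Lambda$ of [1] are $-\tau g$ and $\tau^2\lambda$. With $t=k/n$, the scaling limit of [1] is

$$
\partial_tP_t=-\partial_x\big[(\tau_tB_t-D_tx)P_t\big]+D_t\,\partial_x^2P_t, \tag{1}
$$

where

$$
B_t(\xi,x)=g(Q_t)(\xi-Q_tx)-\phi(x)+R_tx,\qquad D_t=\tfrac12\tau_t^2\lambda(Q_t).
$$

We interpret $P_t$ as the law of $(\xi,X_t)$, where

$$
dX_t=(\tau_tB_t-D_tX_t)\,dt+\sqrt{2D_t}\,dW_t,\qquad Q_t=\mathbb E[\xi X_t],\quad R_t=\mathbb E[X_t\phi(X_t)].
$$

All our results concern this limit equation. The overlap $Q_t$ is the learning curve, and it satisfies

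$$
Q_t'=\tau_t\big[g(Q_t)(1-Q_t^2)-Y_t\big]-D_tQ_t,\qquad Y_t=\mathbb E[(\xi-Q_tX_t)\phi(X_t)]. \tag{2}
$$

We assume the following throughout.

- The variable $\xi$ is bounded, $X_0$ has finite moments of all orders, and $\mathbb E\xi^2=\mathbb EX_0^2=1$.
- The function $\phi$ is measurable and $|\phi(x)|\le C(1+|x|)$.
- The functions $g,\lambda$ are $C^1$ on $[-1,1]$, with $g(0)=0$ and $\lambda>0$.

The last condition holds for $f=\pm x^3,\pm x^2,\pm\tanh$ when $\mathbb Ec_1^6<\infty$. Our proofs use no other feature of the definitions of $g$ and $\lambda$. They therefore also cover online sparse PCA with the penalty scaled by the step size, where $g=\omega Q$ and $\lambda=1+\omega Q^2$ for a signal-to-noise ratio $\omega$.

Fix the initial law and a horizon $T$. A *schedule* is a positive Lipschitz function $\tau$ on $[0,T]$. Schedules carry the uniform topology.

**Definition.** A *closure with $m$ order parameters* for a class of schedules assigns to each schedule $\tau$ in the class and each $t\le T$ a vector $\theta_t[\tau]\in\mathbb R^m$ and a prediction $\widehat Q_t[\tau]$, such that:

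1. the map $(t,\tau)\mapsto\theta_t[\tau]$ is continuous;
2. if $\theta_t[\tau]=\theta_t[\tilde\tau]$ and $\tau=\tilde\tau$ on $[t,T]$, then $\widehat Q[\tau]=\widehat Q[\tilde\tau]$ on $[t,T]$.

Its *error* is the supremum of $|\widehat Q_t-Q_t|$ over $t\le T$ and over the class.

Every well-posed system $\theta'=F(t,\theta,\tau_t)$ with a readout $\widehat Q_t=H(t,\theta_t)$ is a closure. The parameters need not be moments, they may be tailored to the initial law, and the readout need not be continuous. A class of schedules is needed because a single curve is already a function of $t$ alone.

## 3 Main results

We begin with exact closures.

**Theorem 1.** *Let $Q_0\ne0$ and $T>0$. There is a closure for the class of all schedules with finitely many order parameters and zero error if and only if $\phi$ agrees almost everywhere with an affine function. In that case two parameters suffice.*

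**Example 1** The Huber penalty, the penalty $\log\cosh x$ and the penalties $|x|^p$ with $1\le p<2$ admit no exact closure. In particular, even an analytic regularizer can require infinitely many order parameters.

Now let $\phi=\beta\operatorname{sgn}$ with $\beta>0$. Adding a multiple of $x$ to $\phi$ leaves $B_t$ unchanged, so this case includes the elastic net. Call the run with constant step size $\tau_0$ *successful* if

$$
\liminf_{t\to\infty}Q_t>0\qquad\text{and}\qquad g(Q_t)\ge0\ \text{ for all large }t.
$$

The second condition says that $f$ has the correct sign. For $f(x)=\operatorname{sgn}(\mathbb Ec_1^4-3)\,x^3$ it follows from the first, since $g(Q)=|\mathbb Ec_1^4-3|\,Q^3$.

**Theorem 2.** *Let $\phi=\beta\operatorname{sgn}$ with $\beta>0$, and suppose that the run with step size $\tau_0$ is successful. There is $T_0<\infty$ with the following property. For each $\delta\in(0,\tau_0)$ there is $C$ such that, for all $T\ge T_0$ and $m\ge1$, every closure with $m$ order parameters for the class*

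$$
\{\tau:\ |\tau_t-\tau_0|\le\delta,\ |\tau_t'|\le\delta\}
$$

*has error at least $e^{-C\sqrt m}$.*

The same bound holds if the step size is constant and the initial law varies.

**Corollary.** *Under the assumptions of Theorem 2, let $\Theta$ be a map from laws of $(\xi,X)$ to $\mathbb R^m$ that is continuous in total variation on sets with bounded moments of every order. For any function $H$, there is an initial law $\mu$ whose run with constant step $\tau_0$ satisfies*

$$
\sup_{t\le1}|Q_t-H(t,\Theta(\mu))|\ge e^{-C\sqrt m}.
$$

The exponent $\sqrt m$ in Theorem 2 is optimal.

**Theorem 3.** *Let $\phi=\beta\operatorname{sgn}$. Suppose that $\xi$ takes finitely many values and that $X_0$ is a nondegenerate Gaussian given each of them. Fix $T$ and $0<\tau_-<\tau_+$. For every $m$ there is a system $\theta'=F(\theta,\tau_t)$ of at most $m$ ODEs that gives a closure with error at most $Ce^{-\sqrt m/C}$ for all schedules with values in $[\tau_-,\tau_+]$. Its state also determines the conditional densities $P_t(\cdot\mid\xi)$ to that accuracy in $L^1$.*

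**Example 2** Take equiprobable sources $c_k=\pm1$ and $f(x)=-x^3$. Then $g=2Q^3$ and $\lambda=15-30Q^4+16Q^6$. Take the sparse two-valued feature of [1], and let $X_0$ be $Q_0\xi$ plus independent $\mathcal N(0,1-Q_0^2)$ noise. Since $|Y_t|\le\beta$, equation (2) shows that $Q_t$ cannot cross a level $q$ downward if

$$
g(q)(1-q^2)>\beta+\tfrac12\tau_0\,q\lambda(q).
$$

This holds at $q=0.8$ for $0<\beta\le0.2$ and $0<\tau_0\le0.05$. For $0.8\le Q_0<1$ both theorems apply. The least number of order parameters giving error $\varepsilon$ on the class of Theorem 2 is then $\Theta(\log^2(1/\varepsilon))$.

## 4 Insights given by the analysis

We first explain the exponent informally. The $\ell_1$ penalty creates a corner in the density at $x=0$, whose sharpness depends on the step size. A brief change of step size leaves a disturbance there, which has width $\sqrt t$ after a further time $t$. Its effect on the overlap contains a term proportional to $t^{3/2}$.

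A fractional power has no preferred time scale. At accuracy $\varepsilon$, about $\log(1/\varepsilon)$ dyadic scales of the recent past are visible in the future learning curve, and each carries about $\log(1/\varepsilon)$ independent modes. The ODEs of Theorem 3 have the same structure in space. They track polynomial moments of degree $O(\log(1/\varepsilon))$ on each of $O(\log(1/\varepsilon))$ dyadic intervals.

The lower bound needs the coefficient of $t^{3/2}$ to be nonzero at some time. This is where success is used. If the coefficient always vanished, the bounded quantity $\mathbb E[\xi\operatorname{sgn}X_t]$ would grow without bound. We do not need to know that the PDE converges to a steady state.

In the setting of Example 2, accuracy $n^{-1/2}$, the natural scale of finite-size fluctuations, takes $\Theta(\log^2n)$ order parameters. Since Theorem 3 is uniform over schedules, the schedule optimization of [5] can be posed for the regularized algorithm with that many state variables.

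Several questions remain. We have not matched the constants in the two exponents, and Theorem 3 does not cover continuous feature distributions. The proof of Theorem 1, unlike that of Theorem 2, uses arbitrarily large step sizes.

## Appendix: Proofs of the theorems

We use the Borsuk–Ulam theorem in this form: a continuous map from a sphere centered at $0$ in a $(k+1)$-dimensional normed space to $\mathbb R^k$ takes equal values at some pair $\pm u$.

### A.1 Changes of clock

In the clock $ds=D_t\,dt$ the equation becomes

$$
dX=(-X+wB)\,ds+\sqrt2\,dW,\qquad w=\frac{2}{\tau\lambda(Q)},\qquad \frac{dt}{ds}=\frac1D. \tag{3}
$$

We recall the standard argument for well-posedness. Extend $g,\lambda,\tau$ by constants, and freeze $Q,R,t$ as functions of $s$, clipping $Q$ and $R$ to a large interval. The drift has linear growth, so there is a unique weak solution, with locally bounded moments. By Girsanov's theorem, the relative entropy $\mathcal H$ between two such solutions is one quarter of the integrated mean squared difference of their drifts. Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give

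$$
|\mathbb E\psi-\widetilde{\mathbb E}\psi|^2\le2(\mathbb E\psi^2+\widetilde{\mathbb E}\psi^2)\,\mathcal H .
$$

Picard iteration and Gronwall's inequality now yield existence, uniqueness and continuous dependence on the control, both in total variation and for $Q,R,t$. While the clipping is inactive, $\mathbb EX^2-1$ solves a homogeneous linear ODE. Hence $\mathbb EX^2\equiv1$ and the clipping never acts.

The argument also applies when $\tau$ is prescribed as a Lipschitz function of $s$, and to the second clock used in A.3. Inverting $t(s)$ then produces a schedule that depends continuously on the prescription.

### A.2 Proof of Theorem 1

If $\phi(x)=k_1x+k_0$, then $B=g(Q)(\xi-Qx)-k_0+k_0x\,\mathbb EX$. The equations for $Q$ and $\mathbb EX$ are therefore closed.

Conversely, suppose that an exact closure with $m$ parameters exists. Let $X^\circ$ solve (3) with $w=0$. This is an Ornstein–Uhlenbeck process, and we write $\mathsf P_s$ for its semigroup. Define $Q^\circ_s=Q_0e^{-s}$, $R^\circ_s$ and $B^\circ_s$ from its law. Put $\psi(x)=x\phi(x)$ and

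$$
K(r,s)=\mathbb E\Big[B_r^\circ(\xi,X_r^\circ)\;\partial_x\mathsf P_{s-r}(\xi\phi-Q_s^\circ\psi)(X_r^\circ)\Big].
$$

This kernel is continuous on $0<r<s$.

**Step 1: the kernel has finite rank.** We claim that $\det[K(r_i,s_j)]_{i,j\le m+2}=0$ whenever $\max r_i<\min s_j$.

Suppose otherwise, and choose $s_0$ between $\max r_i$ and $\min s_j$. Choose narrow smooth bumps $u_i$ around $r_i$, supported in $(0,s_0)$, so that the matrix

$$
\int u_i(r)\frac{K(r,s_j)}{\lambda(Q_r^\circ)}\,dr \tag{4}
$$

is invertible. For $u$ in their span with $\|u\|_\infty=1/2$, prescribe $\tau=2/(\nu(1+u(s)))$, where $\nu>0$ is small. Then $w=\nu(1+u)/\lambda(Q)$. Any fixed $s$ is reached at a real time $O(\nu^2)$, which is less than $T$ for small $\nu$.

Apply Borsuk–Ulam to $u\mapsto(t(s_0),\theta_{t(s_0)})\in\mathbb R^{m+1}$. We obtain two runs, with controls $\pm u_\nu$, that reach $s_0$ at the same real time and with the same order parameters. Their step sizes agree afterwards. By exactness, so do their overlaps and hence their clocks. By (2), their values of $Y$ agree for almost every later $s$ within the horizon.

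For measurable $H(\xi,x)$ of at most quadratic growth,

$$
\mathbb EH(\xi,X_s)=\mathbb EH(\xi,X^\circ_s)+\int_0^sw_r\,\mathbb E\big[B_r\,\partial_x\mathsf P_{s-r}H(\xi,X_r)\big]dr .
$$

For smooth $H$ this is Itô's formula. It extends by approximation, since $|\partial_x\mathsf P_aH|\le Ca^{-1/2}(1+x^2)$.

Use $H=\xi\phi-Q_s\psi$, which is the same function in both runs and has expectation $Y_s$. Subtract the two identities and divide by $\nu$. Let $\nu\to0$ along a sequence for which $u_\nu\to u\neq0$. Both runs converge to $X^\circ$ in total variation, with bounded moments. Dominated convergence gives

$$
\int u(r)\frac{K(r,s)}{\lambda(Q_r^\circ)}\,dr=0
$$

for almost every $s>s_0$, and by continuity for every $s>s_0$. This contradicts the invertibility of (4).

**Step 2: expansion at large times.** Let $(\cdot,\cdot)_\gamma$ be the inner product for the standard Gaussian measure. Given $(\xi,X_0)$, the law of $X_r^\circ$ is $\mathcal N(e^{-r}X_0,1-e^{-2r})$. Differentiating this density in $e^{-r}$ gives, for $H$ of polynomial growth,

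$$
\mathbb EH(\xi,X_r^\circ)=\mathbb E(H(\xi,\cdot),1)_\gamma+e^{-r}\,\mathbb E\big[X_0(H(\xi,\cdot),x)_\gamma\big]+O(e^{-2r}).
$$

For fixed $a>0$ we thus have

$$
K(r,r+a)=K_0(a)+e^{-r}K_1(a)+o(e^{-r})\qquad(r\to\infty).
$$

Evaluate at $(r,s)=(\sigma-a,\sigma+b)$ and let $\sigma\to\infty$. Rank bounds survive pointwise limits, so $K_0(a+b)$ has rank at most $m+1$ on $a,b>0$. Subtracting it and multiplying by $e^{\sigma-a}$ shows that $K_1(a+b)$ has rank at most $2m+2$.

The orthonormal Hermite polynomials satisfy $\partial_x\mathsf P_a\mathsf h_j=\sqrt j\,e^{-ja}\mathsf h_{j-1}$. The affine part $B^\circ+\phi$ of the drift therefore contributes only a polynomial in $e^{-a}$ to $K_1$. Up to such a polynomial,

$$
K_1(a)=-Q_0\big[(\psi,\partial_x\mathsf P_a\phi)_\gamma-e^{-a}(\phi,\partial_x\mathsf P_a\psi)_\gamma\big].
$$

Let $\phi_j,\psi_j$ be the Hermite coefficients, with $\phi_{-1}=0$. The three-term recurrence gives $\psi_{j-1}=\sqrt j\,\phi_j+\sqrt{j-1}\,\phi_{j-2}$. The coefficient of $e^{-ja}$ in the bracket is

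$$
\psi_{j-1}\big(\sqrt j\,\phi_j-\sqrt{j-1}\,\phi_{j-2}\big)=j\phi_j^2-(j-1)\phi_{j-2}^2. \tag{5}
$$

**Step 3: conclusion.** By finite rank, there is a nontrivial finite relation $\sum_{i\ge1}v_iK_1(i+\cdot)=0$. If the coefficient of $e^{-ja}$ in $K_1$ is nonzero, then $e^{-j}$ is a root of $\sum_iv_iy^i$. Since $Q_0\neq0$, it follows that (5) vanishes for all large $j$.

Thus $j\phi_j^2$ is eventually nondecreasing along even indices and along odd indices. Since $\sum_j\phi_j^2<\infty$, it is eventually zero. So $\phi$ is almost everywhere a polynomial, and linear growth makes it affine. ∎

### A.3 Proof of Theorem 2 and the corollary

We first remove the linear part of the drift. Set

$$
Z_t=X_t\exp\int_0^t\big[D+\tau(Qg(Q)-R)\big]\,dt',
$$

and define

$$
M=\mathbb E\xi Z,\qquad V=\mathbb EZ^2,\qquad N=\mathbb E|Z|,\qquad S=\mathbb E[\xi\operatorname{sgn}Z].
$$

Then $X=Z/\sqrt V$ and $Q=M/\sqrt V$. On bounded time intervals, $V$ is bounded above and away from zero. The density $\rho=\rho_\xi$ of $Z$ given $\xi$ solves

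$$
\partial_t\rho=VD\,\rho''-\tau\sqrt V\,\big[(g(Q)\xi-\beta\operatorname{sgn}z)\rho\big]'. \tag{6}
$$

In this subsection we use the clock $ds=VD\,dt$ and write $\tau=\tau_0/(1+u(s))$. Then

$$
\partial_s\rho=\rho''-(b\rho)',\qquad b=(1+u)(A\xi-\kappa\operatorname{sgn}z),\qquad (A,\kappa)=\frac{2\,(g(Q),\beta)}{\tau_0\lambda(Q)\sqrt V}.
$$

The coefficients $A,\kappa$ are locally Lipschitz functions of $(M,V)$. The drift is bounded on compact time intervals. Hence, away from $s=0$, the density is bounded and continuous and $\rho'$ is locally square integrable, uniformly in $\xi$. The moments satisfy

$$
\begin{aligned}
M'&=(1+u)(A-\kappa S),\\
V'&=2+2(1+u)(AM-\kappa N),\\
N'&=2\,\mathbb E\rho_\xi(s,0)+(1+u)(AS-\kappa).
\end{aligned}\tag{7}
$$

Where $u=0$, these give

$$
Q'=-\frac QV+\frac{A(1-Q^2)}{\sqrt V}-\frac{\kappa}{\sqrt V}\Big(S-\frac MVN\Big). \tag{8}
$$

We call the run with $u\equiv0$ the *reference run*. The first lemma describes its corner.

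**Lemma 1.** *Fix a time $s_0>0$ of the reference run. There are bounded functions $p=p_\xi\ge0$ and $d=d_\xi$ such that, uniformly in $\xi$, in $z\in\mathbb R$ and in $s$ near $s_0$,*

$$
\rho(s,z)=p-\kappa p|z|+dz+O\big(|z|^{3/2}+|s-s_0|^{3/4}\big).
$$

*Moreover $S$ is $C^1$ at positive times, and $S'(s_0)=2\,\mathbb E[\xi(A\xi p-d)]$. Here $A,\kappa$ are evaluated at $s_0$.*

*Proof.* By (7), $\kappa$ is locally Lipschitz in $s$. Put $\chi=e^{\kappa(s)|z|}\rho$. The flux is $b\rho-\rho'=e^{-\kappa|z|}(A\xi\chi-\chi')$, so in the weak sense

$$
\partial_s\chi-\chi''=-(A\xi+\kappa\operatorname{sgn}z)\chi'+(\kappa A\xi\operatorname{sgn}z+\kappa'|z|)\chi .
$$

The coefficients are locally bounded.

We use the interior estimate for the heat equation and the parabolic Sobolev embedding in one space dimension [18, Chapters II and IV]. If $\chi$ and $\partial_s\chi-\chi''$ are locally in $L^q$, with $1<q<\infty$, then so are $\partial_s\chi,\chi',\chi''$, with corresponding bounds. For $q=2$ this implies $\chi,\chi'\in L^6_{\rm loc}$. For $q=6$ it implies that $\chi'$ is continuous and $\frac12$-Hölder in $z$, and that $\chi$ is $\frac34$-Hölder in $s$.

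Apply these two cases in turn, and take $p=\chi(s_0,0)$ and $d=\chi'(s_0,0)$. This proves the expansion for $|z|\le1$. For $|z|>1$ it follows from boundedness of $\rho$. Finally, the derivative of $\mathbb P(Z>0\mid\xi)$ is the flux at $0$, which is continuous in time and equals $A\xi p-d$ at $s_0$. ∎

At each positive time define

$$
\Xi=\mathbb E[\xi(A\xi p+2d)]+\frac{2M}V\mathbb Ep=3A\,\mathbb E[\xi^2p]+\frac{2M}V\mathbb Ep-S'.
$$

**Lemma 2.** *In a successful run, $\Xi>0$ at some time $s_0>0$.*

*Proof.* Suppose not. At late times $A\ge0$, so $S'\ge2(M/V)\mathbb Ep$. Let $\pi_t=\sqrt V\,\mathbb Ep$ be the density of $X_t$ at $0$. Then

$$
(M/V)\,\mathbb Ep\;ds=Q_tD_t\pi_t\,dt .
$$

We have $|S|\le1$, and $Q_tD_t$ is eventually bounded below by a positive constant. Hence $\int_1^\infty\pi_t\,dt<\infty$.

On $[-2,2]$, the drift of $X$ is bounded by a constant $C_0$ for all $t$. Also $D_t$ is bounded above and away from zero. Choose $k\ge3$ with $(k-1)\inf_tD_t\ge2C_0+1$. Testing (1) against $(2-|x|)_+^k$ gives

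$$
\frac d{dt}\mathbb E(2-|X_t|)_+^k\ \ge\ \mathbb E(2-|X_t|)_+^{k-2}-C\pi_t\ \ge\ 1-C\pi_t .
$$

The term $C\pi_t$ comes from the corner of the test function. The last step uses Jensen's inequality and $\mathbb E|X_t|\le1$. The expectation on the left is bounded, so $\int_1^\infty\pi_t\,dt=\infty$, a contradiction. ∎

Fix this $s_0$, and let $T_0$ be its real time in the reference run plus one. Write $\Delta$ for a perturbed quantity minus its reference value at the same $s$.

**Lemma 3.** *Let $h$ be small. Let $u$ be Lipschitz and supported in $[s_0-h,s_0]$, with $\int u=0$ and $|u|\le a\le h$. Put $I(s)=\int u(r)(s-r)_+^{1/2}dr$. For $s\in[s_0,s_0+h]$,*

$$
\Delta M,\ \Delta V=O(ah^2),\qquad (\Delta Q)'=\frac{2\kappa^2\Xi}{\sqrt{\pi V}}\,I(s)+O(ah^{7/4}).
$$

*The coefficient is evaluated in the reference run at $s_0$. The implied constants do not depend on $u,a,h$.*

*Proof.* We work on $[s_0-h,s_0+h]$, and time integrals start at $s_0-h$. Since $|M|,N\le\sqrt V$, the derivative $V'$ is bounded. Thus both runs stay in a region where $A,\kappa$ are bounded and Lipschitz.

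Let $b,\rho$ refer to the reference run, and put $v=\Delta\rho$ and $F=\Delta(b\rho)$. With $\mathsf G_t(z)=(4\pi t)^{-1/2}e^{-z^2/4t}$, Duhamel's formula gives

$$
v(s)=-\int^s\mathsf G_{s-r}'*F(r)\,dr,\qquad
\Delta S(s)=2\,\mathbb E\Big[\xi\int^s(\mathsf G_{s-r}*F(r))(0)\,dr\Big]. \tag{9}
$$

*Rough bounds.* Let $\omega$ be the supremum of $|v|+|\Delta M|+|\Delta V|+|\Delta N|+|\Delta S|$ over $s,\xi,z$. Then $F=O(a+\omega)$. Equations (7) and (9), with $\|\mathsf G_t'\|_1\le t^{-1/2}$, give $\omega\le C\sqrt h(a+\omega)$. So $\omega=O(a\sqrt h)$.

Inserting this into (7) and the second formula in (9) shows that $\Delta M,\Delta V,\Delta N,\Delta S$ are all $O(ah)$. Therefore $\Delta b=ub+O(ah)$, and

$$
F=ub\rho+bv+O(ah). \tag{10}
$$

*The density near the corner.* Freeze $A,\kappa$ at $s_0$ and put $b_0=A\xi-\kappa\operatorname{sgn}z$, so that $b=b_0+O(h)$. Lemma 1 gives

$$
b\rho=b_0\,(p-\kappa p|z|+dz)+O(|z|^{3/2}+h^{3/4}). \tag{11}
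$$

Since $b\rho$ is bounded, also $b\rho=b_0p+O(|z|+\sqrt h)$. Now $-\mathsf G_t'*b_0=2\kappa\mathsf G_t$, so (9) and (10) yield

$$
v(s,z)=2\kappa p\int^su(r)\mathsf G_{s-r}(z)\,dr+O\big(a\sqrt h\,(|z|+\sqrt h)\big). \tag{12}
$$

*The response of $S$.* From now on $s\ge s_0$. Since $\int|z|\mathsf G_t=2\sqrt{t/\pi}$, equation (11) gives, for $t\le2h$,

$$
(\mathsf G_t*(b\rho))(0)=A\xi p-2\kappa(A\xi p+d)\sqrt{t/\pi}+O(h^{3/4}).
$$

The constant term integrates to zero against $u$.

The main term of (12) is even in $z$, so only the part $A\xi$ of $b_0$ contributes to the next integral. By the semigroup property,

$$
\begin{aligned}
\int^s(\mathsf G_{s-r}*(bv)(r))(0)\,dr
&=2\kappa pA\xi\int u(r)(s-r)\mathsf G_{s-r}(0)\,dr+O(ah^2)\\
&=\frac{\kappa pA\xi}{\sqrt\pi}I(s)+O(ah^2).
\end{aligned}
$$

Adding the two contributions in (9),

$$
\Delta S=-\frac{2\kappa}{\sqrt\pi}\,\mathbb E[\xi(A\xi p+2d)]\,I(s)+O(ah^{7/4}).
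$$

*The other moments.* By (7), each of $(\Delta M)'$, $(\Delta V)'$ and $(\Delta N)'-2\mathbb Ev(s,0)$ equals $u$ times a function of the reference run, plus $O(ah)$. These functions are Lipschitz in time, by (7) and Lemma 1. As $\int u=0$, all three expressions integrate to $O(ah^2)$. This proves the bounds on $\Delta M$ and $\Delta V$. With (12), it also gives

$$
\Delta N=\frac{4\kappa}{\sqrt\pi}\,\mathbb E[p]\,I(s)+O(ah^2).
$$

Finally, (8) gives

$$
(\Delta Q)'=-\frac{\kappa}{\sqrt V}\Big(\Delta S-\frac MV\Delta N\Big)+O(ah^2).
$$

Substituting the formulas for $\Delta S$ and $\Delta N$ proves the lemma. ∎

The next lemma shows that this response is large on a space of high dimension.

**Lemma 4.** *For each $k\ge1$ there is a $k$-dimensional space of functions $U\in C_c^\infty(0,1)$ on which*

$$
J_U(t)=\int U(r)\big[(t+r)^{3/2}-r^{3/2}\big]dr
$$

*satisfies $\sup_{[0,1]}|J_U|\ge e^{-C\sqrt k}\|U\|_{C^1}$.*

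*Proof.* Let $r_j=e^{-1-j/\sqrt k}$ for $1\le j\le k$. For a unit vector $v\in\mathbb R^k$, put $E(t)=\sum_jv_jr_j^{1/4}(t+r_j)^{-1/2}$. Then

$$
\sum_iv_ir_i^{1/4}E(r_i)=\sum_{i,j}v_iv_j\,\vartheta\Big(\frac{i-j}{\sqrt k}\Big),\qquad\vartheta(y)=\big(2\cosh(y/2)\big)^{-1/2}.
$$

Euler's beta integral gives $\widehat\vartheta(\omega)=|\Gamma(\frac14+i\omega)|^2/\sqrt\pi$. By Stirling's formula, this is at least $e^{-4|\omega|}/C$. The double sum equals

$$
\frac1{2\pi}\int\widehat\vartheta(\omega)\Big|\sum_jv_je^{ij\omega/\sqrt k}\Big|^2d\omega .
$$

Restricting to $|\omega|\le\pi\sqrt k$ and using Parseval's identity, we get $\sup_{[0,1]}|E|\ge e^{-C\sqrt k}$.

Let $U=\sum_jv_jr_j^{1/4}\eta_j$, where $\eta_j$ is a standard mollifier centered at $r_j$, of width $e^{-C'\sqrt k}$. For large $C'$, the supports are disjoint and lie in $(r_k/2,1)$. Moreover $\frac43J_U''(t)=\int U(r)(t+r)^{-1/2}dr$ differs from $E$ by at most half the lower bound just proved. Thus

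$$
\sup|J_U''|\ge e^{-C\sqrt k},\qquad \sup|J_U'''|+\|U\|_{C^1}\le e^{C\sqrt k}.
$$

It follows that $J''_U$ keeps its sign and half of its maximal modulus on an interval of length $e^{-C\sqrt k}$. A second difference over that interval bounds $\sup|J_U|$ from below as required. ∎

*Proof of Theorem 2.* Take $k=m+3$ in Lemma 4, and pass to an $(m+2)$-dimensional subspace on which $\int U=0$. For $\|U\|_{C^1}=1$, put

$$
u(s)=a\,U\big((s_0-s)/h\big),\qquad a=h^2.
$$

Then $|u|\le h^2$ and $|u'|\le h$. The resulting schedule belongs to the class of the theorem when $h$ is below a constant depending on $\delta$.

Consider a closure with error $\varepsilon$. Apply Borsuk–Ulam to $U\mapsto(t(s_0),\theta_{t(s_0)})$. It gives two runs, indexed by $\pm U$, that reach $s_0$ at the same real time and have the same predictions afterwards. At equal later real times, their overlaps differ by at most $2\varepsilon$.

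For $s\in[s_0,s_0+h]$, Lemma 3 shows that their values of $dt/ds=1/(VD)$ differ by $O(ah^2)$. Their real times therefore differ by $O(ah^3)$. Since $Q$ is Lipschitz,

$$
|Q^+(s)-Q^-(s)|\le2\varepsilon+O(ah^3).
$$

On the other hand, integrating Lemma 3 gives

$$
(Q^+-Q^-)(s)-(Q^+-Q^-)(s_0)=\frac{8\kappa^2\Xi}{3\sqrt{\pi V}}\,ah^{5/2}J_U\Big(\frac{s-s_0}h\Big)+O(ah^{11/4}).
$$

By Lemmas 2 and 4, there are constants $C_1,C_2,C_3$ such that

$$
\varepsilon\ \ge\ C_1^{-1}h^{9/2}\big(e^{-C_2\sqrt m}-C_3h^{1/4}\big).
$$

Take $h^{1/4}=e^{-C_2\sqrt m}/C_4$, with $C_4\ge2C_3$ large enough to meet the smallness conditions on $h$. Then $\varepsilon\ge e^{-C\sqrt m}$. ∎

*Proof of the corollary.* Let $\mu^U$ be the law of $(\xi,X)$ at $s_0$ in the run indexed by $U$. These laws have bounded moments and depend continuously on $U$ in total variation. Borsuk–Ulam gives $\Theta(\mu^U)=\Theta(\mu^{-U})$ for some $U$. Restart the clock at these two laws. Both continuations have constant step $\tau_0$ and receive the same prediction, so the preceding estimates apply unchanged. ∎

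### A.4 Proof of Theorem 3

We discretize (6) in real time. Write it as

$$
\partial_t\rho=\alpha\rho''-(\mathfrak b\rho)',\qquad \alpha=VD,\quad\mathfrak b=\tau\sqrt V\,(g(Q)\xi-\beta\operatorname{sgn}z).
$$

For the allowed schedules, $V$ stays in a fixed compact subset of $(0,\infty)$. In these coefficients, clip $V$ to that range and $Q=M/\sqrt V$ to $[-1,1]$. They become bounded, globally Lipschitz functions of $(M,V)$, and $\alpha$ is bounded away from zero. All constants below are uniform in the schedule.

Let $H_j=L^2((1+z^2)^jdz)$ and $H_j^1=\{v:v,v'\in H_j\}$, with one copy for each value of $\xi$. Both $M$ and $V$ are bounded linear functionals on $H_3$. The form

$$
\mathfrak a(\rho,v)=\sum_\xi\int(\alpha\rho'-\mathfrak b\rho)\big((1+z^2)^jv\big)'dz
$$

is bounded on $H_j^1$ and satisfies $\mathfrak a(v,v)\ge C^{-1}\|v\|_{H_j^1}^2-C\|v\|_{H_j}^2$.

For such forms, Lions' theorem [19, Chapter 3] states that the linear equation with initial value in $H_j$ and source in $L^2(0,T;(H_j^1)^*)$ has a unique solution in

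$$
\mathcal W_j=L^2(0,T;H_j^1)\cap H^1(0,T;(H_j^1)^*)\subset C([0,T];H_j).
$$

The solution operator is bounded in terms of $T$ and the constants of the form. Our density is this solution, because both satisfy Duhamel's equation in $L^1$, whose solution is unique.

**Step 1: regularity.** Freeze $\alpha,\mathfrak b$ along the true solution. Since $\operatorname{sgn}$ is invariant under dilations, $\rho^\zeta(t,z)=\rho(t,e^\zeta z)$ solves, for real $\zeta$,

$$
\partial_t\rho^\zeta=e^{-2\zeta}\alpha(\rho^\zeta)''-e^{-\zeta}(\mathfrak b\rho^\zeta)'.
$$

The operator sending an element of $\mathcal W_7$ to its source and initial value for this equation is entire in $\zeta$ and invertible at $\zeta=0$. A Neumann series inverts it on a fixed complex disc. The dilated Gaussian initial value is holomorphic in $H_7$ near $\zeta=0$.

Thus $\rho^\zeta=\sum_k\zeta^k\rho_k$ with $\|\rho_k\|_{\mathcal W_7}\le C(2\zeta_0)^{-k}$, for some $\zeta_0>0$. In particular

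$$
\mathcal B(t)=\sum_k\zeta_0^k\|\rho_k(t)\|_{H_7^1}
$$

has bounded norm in $L^2(0,T)$. By Sobolev embedding, for almost every $t$ the restrictions of $\rho(t,\cdot)$ to the two half-lines extend holomorphically to the sectors $|\arg(\pm z)|<\zeta_0$, where

$$
|\rho(t,z)|\le C\mathcal B(t)(1+|z|)^{-7}. \tag{13}
$$

We also need a bound across the origin. Multiplication by $\operatorname{sgn}$ maps the Sobolev space $H^1(\mathbb R)$ boundedly into $H^{1/4}(\mathbb R)$. So $\mathfrak b\rho$ is bounded in $L^2(0,T;H^{1/4})$. Since $\alpha$ does not depend on $z$, the energy estimate in $H^{1/4}$ bounds $\rho'$ in $L^2(0,T;H^{1/4})\subset L^2(0,T;L^4)$. Enlarging $\mathcal B$, we may assume that $\|\rho'(t)\|_{L^4}\le\mathcal B(t)$.

**Step 2: the approximation space.** Let $h=2^{-L}$, and divide $[-1/h,1/h]$ at the points $\pm2^j$, $|j|\le L$. Let $\mathcal V_L$ consist of the continuous functions that vanish outside this interval and are polynomials of degree at most $C_0L$ on each cell. Counting all values of $\xi$, its dimension is $O(L^2)$. We define an approximation $\mathcal I\rho\in\mathcal V_L$ in three parts.

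- On $[-h,h]$, interpolate linearly. By the $L^4$ bound, the $L^2$ error of the derivative is at most $Ch^{1/4}\mathcal B$. That of the function is at most $Ch^{5/4}\mathcal B$.
- On the other cells, interpolate at the Chebyshev points, including the endpoints. For a function bounded and holomorphic in a fixed neighborhood of an interval, the interpolants and their derivatives converge geometrically in the degree [20]. Every such cell rescales to $[1,2]$. By (13), both errors are at most $Ch^{10}\mathcal B$ pointwise if $C_0$ is large.
- On the two outermost cells, subtract a linear function, zero at the inner endpoint, to make the value at $\pm1/h$ zero. By (13) and the $H_7^1$ bound, this correction and the discarded tails have $H_3^1$ norm at most $Ch^3\mathcal B$.

Write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the norms of $H_3$ and $H_3^1$. We have shown that

$$
\|\rho-\mathcal I\rho\|_0\le Ch^{5/4}\mathcal B,\qquad\|\rho-\mathcal I\rho\|_1\le Ch^{1/4}\mathcal B.
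$$

On an interval of length $l$, a polynomial of degree $k$ satisfies the Markov inequality $\|v'\|_{L^2}\le Ck^2l^{-1}\|v\|_{L^2}$. The weight varies by a bounded factor on each cell, so $\|v\|_1\le CL^2h^{-1}\|v\|_0$ on $\mathcal V_L$.

Let $\Pi$ be the $H_3$-orthogonal projection onto $\mathcal V_L$, and put $r=\rho-\Pi\rho=(1-\Pi)(\rho-\mathcal I\rho)$. Then

$$
\|r\|_{L^2(0,T;H_3^1)}\le CL^2h^{1/4}. \tag{14}
$$

Since $\frac d{dt}\|r\|_0^2=2\langle\partial_t\rho,r\rangle$, the bound on $\rho$ in $\mathcal W_3$ and (14) also give

$$
\sup_t\|r\|_0^2\le CL^2h^{1/4}. \tag{15}
$$

**Step 3: the ODEs.** Define $\widehat\rho(t)\in\mathcal V_L$ by $\widehat\rho(0)=\Pi\rho(0)$ and

$$
(\partial_t\widehat\rho,v)_{H_3}=-\widehat{\mathfrak a}(\widehat\rho,v)\qquad\text{for all }v\in\mathcal V_L.
$$

Here $\widehat{\mathfrak a}$ is the form with $j=3$, with coefficients computed from the moments $\widehat M,\widehat V$ of $\widehat\rho$. This is a system $\theta'=F(\theta,\tau_t)$ of $O(L^2)$ equations. It is locally Lipschitz and has linear growth, so it defines a closure.

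Put $v=\widehat\rho-\Pi\rho$. Then $v(0)=0$ and

$$
\tfrac12\tfrac d{dt}\|v\|_0^2=-\widehat{\mathfrak a}(v,v)+\widehat{\mathfrak a}(r,v)+(\mathfrak a-\widehat{\mathfrak a})(\rho,v).
$$

The last term is at most $C(\|v\|_0+\|r\|_0)\|\rho\|_1\|v\|_1$. Coercivity and Young's inequality give

$$
\tfrac d{dt}\|v\|_0^2\le C(1+\|\rho\|_1^2)(\|v\|_0^2+\|r\|_0^2)+C\|r\|_1^2 .
$$

Since $\int_0^T\|\rho\|_1^2\,dt\le C$, Gronwall's inequality with (14) and (15) yields

$$
\sup_{t\le T}\|\widehat\rho-\rho\|_0\le CL\,2^{-L/8}.
$$

With $\widehat V$ clipped, the prediction $\widehat Q=\widehat M/\widehat V^{1/2}$ has an error of the same order. So does the prediction $\widehat V^{1/2}\widehat\rho_\xi(t,\widehat V^{1/2}x)$ for $P_t(x\mid\xi)$ in $L^1$. Indeed $H_3$ embeds in $L^1$, and by Step 1 the map $\zeta\mapsto\rho^\zeta$ is Lipschitz near $0$ with values in $C([0,T];H_7)$.

Taking $L$ to be a small constant multiple of $\sqrt m$ completes the proof. Bounded values of $m$ are covered by enlarging $C$. ∎
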